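# A Distribution of Graphs Attains the Low-Degree Threshold of Sparse Two-Class Block Models with Few Labels, for Every Scale-Diffuse Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can be run on a distribution of reweighted graphs and its outputs averaged. We ask how much this achieves and which distribution should be used. We study the two-class block model with any number of edge types, whose affinities for equal or unequal labels are unknown and drawn from a known prior. The graph has $n$ nodes, average degree $o(n)$ and $1\le s\le n^{1/2-\eta}$ labeled nodes, for a fixed $\eta\in(0,1/4]$. The depth $K$ is even, with $1\ll K\le n^{\eta/3}$. The prior is arbitrary, except that the affinities stay bounded away from $\pm1$ and their overall scale is spread over a fixed, arbitrarily short interval.

We construct a Gibbs distribution of edge-type weights and average over it a linear GNN of depth $K$ and width one. With prior probability close to one, this predictor is correlated with the labels whenever any given polynomial of degree $K$ in the adjacency matrices is. For a compact set of affinities with the same uncertainty in scale, we find the minimax threshold with its exact constant. It is reached when the least $L^K$ norm of the overlap of two independent affinities equals $(n/s)^{1/K}$. The lower bound uses analytic continuation in the signal strength, so it needs no independence or symmetry in the prior.

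## 1 Introduction

In a heterogeneous graph, one edge type may join nodes of the same class, another may join nodes of different classes, and a third may be irrelevant. Message passing needs a weight for each type, and the right weights are usually unknown. Building on Ji et al. (2023), Lee et al. (2024) proposed EMGNN, which keeps a distribution $\mu$ over weight vectors and predicts with the $\mu$-average of a GNN. They report gains in accuracy, and their theory concerns continuity and stability. It leaves open how powerful such an average is, and what the best $\mu$ looks like.

The block model with edge types is a natural place to ask these questions. If the affinities of the types are known, a single weighted graph reaches the Kesten–Stigum threshold (Heimlicher et al., 2012; Stephan & Massoulié, 2022). If they are unknown, a computational gap can appear. Lei et al. (2024) located it, up to logarithmic factors, for the prior under which the types have equal strengths and random signs. The sharp lower bounds for polynomial estimators that we know of rely on the independence structure of the prior (cf. Appendix C).

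We treat all priors at once. Throughout, there are two classes, the average degree is $o(n)$, the affinities stay away from $\pm1$, at most $n^{1/2-\eta}$ labels are revealed, and the even depth satisfies $1\ll K\le n^{\eta/3}$. Our contributions are:

- We find the exact threshold of an averaged linear GNN for every boundedly supported distribution of weights (Theorem 2).
- We prove a lower bound against all polynomials of degree $K$. It holds for every prior, at most signal strengths, and involves only the $K$-th moment of the overlap (Theorem 3).
- For every prior with a slightly uncertain overall scale, we give a Gibbs distribution of graphs for which the two bounds meet (Theorem 4).
- For every compact set of affinities with such uncertainty in scale, we determine the minimax threshold. A least favorable prior is also an optimal distribution of graphs (Theorem 5).

The lower bounds are unconditional statements about polynomials, and they do not cover all efficient algorithms. Appendix A lists the notation, and Appendix D contains the proofs.

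## 2 Preliminaries

### 2.1 Heterogeneous Block Models

Let $V$ be a set of $n$ nodes with independent uniform labels $y_w\in\{\pm1\}$. Each pair $e=\{w,w'\}$ has a type $T_e\in\{0,1,\dots,\omega\}$, where $0$ means that there is no edge. Write $y_e=y_wy_{w'}$, and let $A_i$ be the adjacency matrix of type $i$.

Fix a known probability vector $q=(q_0,\dots,q_\omega)$ with positive entries. We call $d=n(1-q_0)$ the average degree. Define

$$
\mathcal H=\Big\{u\in\mathbb R^{\omega+1}:\sum_i q_iu_i=0\Big\},\qquad (u,u')=\sum_iq_iu_iu_i',\qquad \langle u,u'\rangle=n\,(u,u').
$$

We also write $u(i)$ for $u_i$, and call $\langle u,u'\rangle$ the *overlap*. An *affinity* is a vector $u\in\mathcal H$ with $\|u\|_\infty\le b$, where $b\in(0,1)$ is fixed. Under $\mathbb P_u$, the types are independent given $y$, and

$$
\mathbb P_u(T_e=i\mid y)=q_i(1+y_eu_i).
$$

Thus type $i$ is homophilic if $u_i>0$ and heterophilic if $u_i<0$. For known $u$, the Kesten–Stigum threshold is $\langle u,u\rangle=1$.

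We observe $T$ and the labels $y_L$ on a fixed set $L$ of $s$ nodes. The task is to predict $y_v$ for a node $v\notin L$. The case $s=1$ is the unsupervised problem of deciding whether two nodes belong to the same class.

### 2.2 Low-Degree Predictors

A *predictor of degree $K$* is a polynomial $f$ of degree at most $K$ in the entries of $A_1,\dots,A_\omega$, whose coefficients may depend arbitrarily on $y_L$. This includes unnormalized linear relational GNNs of depth $K$ and any width, with weights chosen before the graph is seen. It also includes all linear combinations of counts of typed subgraphs with at most $K$ edges. We measure performance by

$$
\operatorname{Corr}_u(f)=\frac{\mathbb E_u[f\,y_v]}{\sqrt{\mathbb E_u[f^2]}}.
$$

A ratio with zero denominator is taken to be $0$. If $\operatorname{Corr}_u(f)>0$, then by Cauchy–Schwarz the sign of $f$ is correct with probability at least $\operatorname{Corr}_u(f)^2$.

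***Standing assumptions***: The constants $b\in(0,1)$, $\eta\in(0,1/4]$ and $\Delta\in(0,1]$ are fixed. As $n\to\infty$,

$$
d=o(n),\qquad 1\le s\le n^{1/2-\eta},\qquad K\text{ is even},\qquad K\to\infty,\qquad K\le n^{\eta/3}. \tag{1}
$$

There is no other condition on $\omega$ or $q$. Priors, distributions and predictors may depend on $n$, and all estimates are uniform over them. We put

$$
\Gamma=(n/s)^{1/K}\ge1 .
$$

## 3 The Problem Formulation

### 3.1 Distributions for Unknown Edge Types

What is known about the edge types is expressed by a prior $\pi$ on affinities. It may encode sparsity, unknown signs, or any dependence among the types.

**Definition 1.** A prior is *scale-diffuse* if it is the law of $e^{-X}u^\circ$, where $u^\circ$ is an arbitrary random affinity and $X$ is independent and uniform on $[0,\Delta]$.

For example, $\Delta=0.01$ says that the overall signal strength is uncertain by one percent.

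**Theorem 1.** (Informal) *Assume (1). For every scale-diffuse prior, there is a distribution of graphs with the following property. Given any predictor $f$ of degree $K$, it is unlikely under the prior that $f$ is correlated with the labels while the averaged linear GNN of depth $K$ is not.*

***Discussion***: A predictor of degree $K$ may treat each of the $\omega^K$ sequences of edge types differently. It may also use branching subgraphs, or count cycles to estimate $u$. The averaged GNN has one channel, and each of its runs sees one weighted graph. Theorem 1 says that the extra freedom does not move the threshold. The precise version is Theorem 4.

### 3.2 Potential and Energy

For a finite measure $\mu$ on $\mathcal H$ with bounded support, define its *potential*, its *energy* and its *signal-to-noise ratio* at $u$ by

$$
U_\mu(u)=\int\langle\lambda,u\rangle^K\,d\mu(\lambda),\qquad \mathcal E(\mu)=\int U_\mu\,d\mu,\qquad \theta(\mu,u)=\Big(\frac{U_\mu(u)^2}{\mathcal E(\mu)}\Big)^{1/K}.
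$$

The ratio does not change when $\mu$ is multiplied by a positive constant. For a compact nonempty set $\mathcal U$ of affinities, let

$$
\theta_K(\mathcal U)=\min_\mu\ \mathcal E(\mu)^{1/K}=\min_\mu\ \|\langle u,u'\rangle\|_{L^K(\mu\otimes\mu)}, \tag{2}
$$

where $\mu$ ranges over the probability measures on $\mathcal U$.

**Example 1.** If $\mu$ is the point mass at $\lambda$, then $\theta(\mu,u)=\langle\lambda,u\rangle^2/\langle\lambda,\lambda\rangle$. This is the usual Kesten–Stigum ratio of a single weighted graph.

## 4 The Proposed Method and Its Derivation

### 4.1 The Averaged GNN

For $\lambda\in\mathcal H$, let $A_\lambda$ have off-diagonal entries $\lambda(T_e)$ and zero diagonal. It is a weighted sum of the $A_i$ plus a constant off-diagonal term that centers it. Weights may be negative.

We add random node signs to the parameters of the graph. Let $\chi:V\to\{1,\dots,K\}$ and $\xi\in\{\pm1\}^K$ be independent and uniform. Let $\Xi$ be the diagonal matrix with entry $\xi_{\chi(w)}$ at each $w\notin L$ and entry $0$ on $L$. The GNN has shift operator $\Xi A_\lambda$ and scalar layer weights $\xi_k$:

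$$
\mathbf x^0=(y_w\mathbf 1_{w\in L})_{w\in V},\qquad \mathbf x^k=\xi_k\,\Xi A_\lambda\mathbf x^{k-1},\qquad z_\mu=\mathbb E_{\lambda\sim\mu}\,\mathbb E_{\chi,\xi}\big[\mathbf x^K_v\big].
$$

Expand $\mathbf x^K_v$ as a sum over walks $v=v_0,\dots,v_K$. The average over $\xi$ keeps a walk only if each of the $K$ colors occurs an odd number of times among $v_0,\dots,v_{K-1}$, hence exactly once. Therefore

$$
z_\mu=\frac{K!}{K^K}\sum_{P\in\mathcal P}y_{v_K}\int\prod_{e\in P}\lambda(T_e)\,d\mu(\lambda), \tag{3}
$$

where $\mathcal P$ is the set of self-avoiding paths $(v=v_0,\dots,v_K)$ whose only labeled node is $v_K$. In particular, $z_\mu$ is a predictor of degree $K$. The device combines color coding (Alon et al., 1995) with the sign average of Glynn (2010).

**Theorem 2.** *Assume (1). Let $\mu$ be a probability measure on $\mathcal H$ with bounded support, let $u$ be an affinity, and put $\theta=\theta(\mu,u)$.*

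*(a) We have $\operatorname{Corr}_u(z_\mu)^2\le(\theta/\Gamma)^K$.*

*(b) For fixed $\delta>0$, if $\theta\ge(1+\delta)\Gamma$, then $\operatorname{Corr}_u(z_\mu)\ge1-1/\theta-o(1)$.*

### 4.2 A Lower Bound for Every Prior

The same energy limits all predictors of degree $K$.

**Theorem 3.** *Assume (1), and fix $\delta,\epsilon\in(0,1)$. There is a constant $C$ such that the following holds for large $n$. Let $\pi$ be any prior on affinities with $\mathcal E(\pi)^{1/K}\le(1-\delta)\Gamma$, and let $f$ be any predictor of degree $K$. If $u\sim\pi$ and $t\sim\mathrm{Unif}[0,1]$ are independent, then with probability at least $1-\epsilon$,*

$$
\operatorname{Corr}_{tu}(f)^2\le C\max\{s/n,\ (1-\delta/2)^K\}.
$$

***Discussion***: Since $\epsilon$ is arbitrary, $t$ may be confined to any fixed interval next to $1$. The difficulty is to bound $\mathbb E_{tu}[f^2]$ from below, although $\langle u,u\rangle$ may be very large. We pair $f$ with a test function so that the result is a polynomial in $t$. Its value at $t=0$ is the norm of a dominant part of $f$. For most $u$, the energy bounds this polynomial on a complex disc of radius greater than one. It therefore cannot be very small on much of $[0,1]$.

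### 4.3 The Choice of the Distribution

Given a prior $\pi$, consider the self-consistent Gibbs equation

$$
d\nu(\lambda)=\exp\Big(-\frac sn\,U_\nu(\lambda)\Big)\,d\pi(\lambda),\qquad \mu=\nu/\nu(\mathcal H). \tag{4}
$$

**Theorem 4.** *Equation (4) has a solution for every prior. Assume (1), and fix $\epsilon\in(0,1)$. There are constants $c\in(0,1)$ and $C$ such that the following holds for large $n$. Let $\pi$ be any scale-diffuse prior, let $\mu$ solve (4), and let $f$ be any predictor of degree $K$. With probability at least $1-\epsilon$ over $u\sim\pi$, at least one of the following holds:*

$$
\operatorname{Corr}_u(z_\mu)\ge1-\frac{1-c}{\Gamma}-o(1)\ge c-o(1),
\qquad\text{or}\qquad
\operatorname{Corr}_u(f)^2\le C\max\{s/n,\ (1-c)^K\}=o(1).
$$

**Remark 1.** If also $K=o(\log n)$, then $\Gamma\to\infty$. In this case $\operatorname{Corr}_u(z_\mu)\ge|\operatorname{Corr}_u(f)|-o(1)$ with probability $1-o(1)$, so the value of the correlation is optimal as well as the threshold.

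**Remark 2.** EMGNN also tilts a prior by a Gibbs factor, in favor of weights with small training loss. The factor in (4) instead favors weights that the rest of the distribution covers poorly. It does not use the observed graph. We make no claim about the training procedure of EMGNN.

There is also a version without a prior.

**Theorem 5.** *Assume (1), and fix $\delta\in(0,1)$. Let $\mathcal U$ be compact and nonempty, and suppose that $\mathcal U^+=\{tu:u\in\mathcal U,\ 1\le t\le1+\Delta\}$ consists of affinities.*

*(a) If $\theta_K(\mathcal U)\ge(1+\delta)\Gamma$ and $\mu$ attains the minimum in (2), then*
$$\inf_{u\in\mathcal U^+}\operatorname{Corr}_u(z_\mu)\ge1-1/\theta_K(\mathcal U)-o(1).$$

*(b) If $\theta_K(\mathcal U)\le(1-\delta)\Gamma$, then*
$$\sup_{\deg f\le K}\ \inf_{u\in\mathcal U^+}|\operatorname{Corr}_u(f)|\to0 .$$

## 5 Examples

We evaluate (2) for several sets, under the assumptions of Theorem 5. In each case the threshold is $\theta_K(\mathcal U)=\Gamma$. Let $m=\min_{u\in\mathcal U}\langle u,u\rangle$. Point masses show that $\theta_K(\mathcal U)\le m$.

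### 5.1 Sets for Which Unknown Affinities Cost Nothing

***Convex sets***: If $\mathcal U$ is convex, the mean $u_\mu$ of any $\mu$ lies in $\mathcal U$, and $\mathcal E(\mu)^{1/K}\ge\langle u_\mu,u_\mu\rangle\ge m$. Hence $\theta_K(\mathcal U)=m$, and a single weight vector is optimal.

***Few types***: The energy is the squared Frobenius norm of the second-moment matrix of $u^{\otimes K/2}$. This matrix has trace at least $m^{K/2}$ and rank at most $\binom{\omega+K/2-1}{K/2}$. As in Welch (1974), it follows that

$$
\theta_K(\mathcal U)\ge m\binom{\omega+K/2-1}{K/2}^{-1/K}.
$$

So $\theta_K(\mathcal U)\sim m$ for every $\mathcal U$ when $\omega=o(K)$.

### 5.2 Many Edge Types

Let $q_i=d/(n\omega)$ for $i\ge1$, and write $\bar u=\omega^{-1}\sum_{i\ge1}u_i$. The coordinate $u_0$ is determined by the others, and

$$
\langle u,u'\rangle=\frac d\omega\sum_{i\ge1}u_iu_i'+\frac{d^2}{n-d}\,\bar u\,\bar u'. \tag{5}
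$$

***Unknown relevant types***: Suppose that exactly $r$ types have $u_i=\kappa$ and the others have $u_i=0$. The energy is convex in $\mu$ and invariant under permutations of the types, so the uniform distribution is optimal. Let $H$ be the size of the intersection of two independent uniform $r$-subsets of the types. Since $r^2/\omega=\mathbb EH\le\|H\|_K$, equation (5) gives

$$
\theta_K(\mathcal U)\sim\frac{d\kappa^2}{\omega}\,\|H\|_K .
$$

***Unknown signs***: Suppose that $u_i\in\{\pm\kappa\}$ for all $i\ge1$. Let $\tau$ be the $L^K$ norm of the mean of $\omega$ independent uniform signs. Both terms of (5) are positive semidefinite kernels, so dropping the second can only lower the energy. What remains is minimized by the uniform distribution, by convexity and symmetry. Minkowski's inequality gives a matching upper bound, so $\theta_K(\mathcal U)\sim d\kappa^2\tau$.

If $K=o(\omega)$, counting pairings gives

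$$
(K-1)!!\,(\omega-K/2)^{K/2}\le(\omega\tau)^K\le(K-1)!!\,\omega^{K/2}.
$$

The threshold is then $d\kappa^2\sim\Gamma\sqrt{e\omega/K}$.

For comparison, fix one weight vector $\lambda$. For uniform signs and $q_0\ge1/2$,

$$
\mathbb E\langle\lambda,u\rangle^2=\frac{d\kappa^2}{\omega}\big(\langle\lambda,\lambda\rangle+n\lambda_0^2\big)\le\frac{3d\kappa^2}{\omega}\langle\lambda,\lambda\rangle .
$$

By Theorem 2(a), the GNN with this vector needs $d\kappa^2\ge(1-o(1))\Gamma\omega/3$ to succeed on all of $\mathcal U$. A distribution therefore lowers the required average degree by a factor of order at least $\sqrt{\omega K}$.

## 6 Conclusion

For sparse two-class block models with few labels, and for the depths in (1), averaging a linear GNN over graphs attains the threshold of all polynomials of the same degree, for every scale-diffuse prior. One energy functional determines both the threshold and the distribution. We do not know whether the uncertainty in scale can be removed. Node features, more than two classes, and $\sqrt n$ or more labels are not covered.

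## References

Alon, N., Yuster, R., and Zwick, U. Color-coding. *Journal of the ACM*, 1995.

De, A., O'Donnell, R., and Servedio, R. A. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.

Fu, D. and Sohn, Y. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

Glynn, D. G. The permanent of a square matrix. *European Journal of Combinatorics*, 2010.

Gong, S., Huang, D., and Li, Z. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.

Heimlicher, S., Lelarge, M., and Massoulié, L. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

Hopkins, S. B. and Steurer, D. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

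Ji, F., Tay, W. P., and Ortega, A. Graph signal processing over a probability space of shift operators. *IEEE Transactions on Signal Processing*, 2023.

Kunisky, D., Wein, A. S., and Bandeira, A. S. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

Lee, S. H., Ji, F., Xia, K., and Tay, W. P. Graph neural networks with a distribution of parametrized graphs. *ICML*, 2024. arXiv:2310.16401.

Lei, J. and Lin, K. Z. Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association*, 2023.

Lei, J., Zhang, A. R., and Zhu, Z. Computational and statistical thresholds in multi-layer stochastic block models. *Annals of Statistics*, 2024. arXiv:2311.07773.

Lelarge, M., Massoulié, L., and Xu, J. Reconstruction in the labeled stochastic block model. arXiv:1502.03365, 2015.

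Li, Z. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.

Li, Z. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410, 2026.

Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

Moitra, A. and Saks, M. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

Nazarov, F. and Peres, Y. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.

Novikoff, A. B. J. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

Sohn, Y. and Wein, A. S. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

Stephan, L. and Massoulié, L. Non-backtracking spectra of weighted inhomogeneous random graphs. *Mathematical Statistics and Learning*, 2022.

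Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 1974.

## A List of Notations

| Object | Notation |
|---|---|
| Numbers of nodes, labeled nodes and edge types | $n,\ s,\ \omega$ |
| Average degree, depth, critical ratio | $d,\ K,\ \Gamma$ |
| Affinity and its prior | $u,\ \pi$ |
| Weight vector and its distribution | $\lambda,\ \mu$ |
| Inner product under $q$, overlap | $(\cdot,\cdot),\ \langle\cdot,\cdot\rangle$ |
| Potential, energy, signal-to-noise ratio | $U_\mu,\ \mathcal E(\mu),\ \theta(\mu,u)$ |
| Output of the averaged GNN | $z_\mu$ |

## B Complexity

The distribution in Theorem 5(a) can be replaced by one with explicitly bounded support, using the perceptron argument of Novikoff (1962).

Let $\beta=\max_{u\in\mathcal U}\langle u,u\rangle$ and $\theta=\theta_K(\mathcal U)>0$. Start with $\nu=0$. While some $u\in\mathcal U$ has $U_\nu(u)<\beta^K$, add a unit mass at $u$. After $M$ steps,

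$$
M^2\theta^K\le\mathcal E(\nu)\le3M\beta^K .
$$

So the process stops with $M\le3(\beta/\theta)^K$. At that point every $u\in\mathcal U$ satisfies $\theta(\nu,u)^K\ge\beta^K/(3M)\ge\theta^K/9$. The factor $9^{1/K}\to1$ does not affect the threshold.

The average over $\chi$ can be replaced by an average over $\lceil ne^K\rceil$ independent colorings. This multiplies the term of each path $P$ in (3) by a variable $w_P\ge0$ that is independent of the data. Since $K!/K^K\ge e^{-K}$, we have $\mathbb Ew_P=1$ and $\mathbb E[w_Pw_{P'}]\le1+1/n$. Theorem 2(b) therefore still holds, with the expectations also taken over the colorings.

If $d=O(1)$, then $\beta=O(1)$. If moreover $K=O(\log n)$, the resulting predictor in Theorem 5(a) can be evaluated in polynomial time once its weight vectors are given. We make no general claim about the cost of finding them.

## C Related Work

The model with known affinities was introduced by Heimlicher et al. (2012) and studied by Lelarge et al. (2015) and Stephan & Massoulié (2022). Gong et al. (2026) obtain sharp thresholds for contextual multi-layer models with given parameters.

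The closest work on unknown affinities concerns independent layers with random signs and $\kappa=1/2$, a close relative of the last example of Section 5.2. In our notation, Lei & Lin (2023) recover the classes when $d\ge C\sqrt{\omega\log n}$. Lei et al. (2024) show that tests of degree $(\log n)^{1.01}$ fail when $d\le\frac12\sqrt\omega(\log n)^{-1.4}$. Trade-offs between signal strength and degree or running time in related tensor models appear in Kunisky et al. (2019), Li (2025) and Fu & Sohn (2026).

Overlap moments are the standard tool for low-degree *testing* (Hopkins & Steurer, 2017; Kunisky et al., 2019). Optimizing such moments over priors is classical in minimax testing (Ingster & Suslina, 2003). Estimation is harder, because the predictor is normalized under the planted law. Schramm & Wein (2022) handle this with cumulants. Sohn & Wein (2025) use dual certificates and obtain the Kesten–Stigum threshold for known parameters. Their sharp bounds use independence in the prior to discard disconnected subgraphs, which is not possible when all edges share a random $u$. Li (2026) passes from testing to recovery conditionally on the low-degree heuristic. To our knowledge, no exact low-degree estimation threshold was known for general priors on edge types.

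Several ingredients of our proofs are borrowed. Self-avoiding path estimators are due to Massoulié (2014) and Hopkins & Steurer (2017). Test functions that depend on the hidden labels follow Sohn & Wein (2025). Lower bounds from complex analysis have been used for population recovery and trace reconstruction (Moitra & Saks, 2013; De et al., 2017; Nazarov & Peres, 2017).

## D Theoretical Discussions

An *edge set* is any set of pairs of nodes. For an edge set $J$, write $y^J=\prod_{e\in J}y_e$.

### D.1 The Proof of Theorem 2

Write $U=U_\mu(u)$ and $\mathcal E=\mathcal E(\mu)$. For $P\in\mathcal P$, put $X_P=y^P\int\prod_{e\in P}\lambda(T_e)\,d\mu$. Since $y^P=y_vy_{v_K}$, the product $y_vz_\mu$ is a positive multiple of $\sum_PX_P$. We have

$$
\mathbb E_u[\lambda(T_e)\mid y]=\frac{y_e\langle\lambda,u\rangle}n,\qquad
\mathbb E_u[\lambda(T_e)\lambda'(T_e)\mid y]=\frac{\langle\lambda,\lambda'\rangle}n+y_e\sum_iq_i\lambda_i\lambda_i'u_i .
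$$

Thus $\mathbb E_uX_P=U/n^K$. We may assume $U>0$, and then $\mathcal E>0$.

Suppose $P$ and $P'$ share $j$ edges. The signs from the other edges cancel $y^Py^{P'}$. The shared edges form a forest, so their signs are independent and uniform. Hence

$$
\mathbb E_u[X_PX_{P'}]=n^{j-2K}\iint\langle\lambda,\lambda'\rangle^j\langle\lambda,u\rangle^{K-j}\langle\lambda',u\rangle^{K-j}\,d\mu\,d\mu. \tag{6}
$$

This is nonnegative, because $\langle\cdot,\cdot\rangle^j$ is a positive semidefinite kernel. Keeping only the terms $P=P'$ gives

$$
\operatorname{Corr}_u(z_\mu)^2\le\frac{|\mathcal P|\,U^2}{n^K\mathcal E}\le\frac sn\,\theta^K,
$$

which proves (a).

For (b), Hölder's inequality bounds the integral in (6) by $\mathcal E^{j/K}U^{2-2j/K}=U^2\theta^{-j}$. With $P'$ uniform on $\mathcal P$, it follows that

$$
\operatorname{Corr}_u(z_\mu)^{-2}\le\max_P\sum_{J\subseteq P}(n/\theta)^{|J|}\,\mathbb P(J\subseteq P').
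$$

Let $N=n-s-K$ and $\rho=n/(N\theta)$. For large $n$, $\rho$ is bounded away from $1$ from below. Any specification of $i$ interior positions of $P'$ has probability at most $N^{-i}$. The term $J=P$ is therefore at most $(N/s)\rho^K$, which tends to $0$.

Split any other $J$ into maximal segments of $P$. A segment containing $v_0$ must begin $P'$, and one containing $v_K$ must end it. If such a segment has $l$ edges, it specifies $l$ interior positions. Any other segment with $l$ edges has at most $2K$ placements in $P'$, each specifying $l+1$ positions. The segments are node-disjoint, and $P$ has at most $K^2$ segments to choose from. So the sum over $J\ne P$ is at most

$$
(1-\rho)^{-2}\sum_{i\ge0}(2K^3/N)^i=(1+o(1))(1-\rho)^{-2}.
$$

Since $\rho=1/\theta+o(1)$, part (b) follows. ∎

### D.2 Two Lemmas

Put $a=1/(1-b)$. For an edge set $\alpha$, let $V(\alpha)$ be the set of nodes it touches, and let $\partial\alpha$ be the set of *unlabeled* nodes of odd degree.

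Identify all nodes of $L$, keeping loops and parallel edges. Fix a maximal forest $F(\alpha)\subseteq\alpha$ of the resulting multigraph, and let $r(\alpha)=|\alpha\setminus F(\alpha)|$ be its cycle rank. No nonempty $J\subseteq F(\alpha)$ has $\partial J=\emptyset$. Consequently, given $y_L$, the signs $(y_e)_{e\in F(\alpha)}$ are independent and uniform.

Call a pair $(\alpha,D)$ of disjoint edge sets an *extension* if $|\alpha|+|D|\le K$ and $\partial D\subseteq V(\alpha)$.

**Lemma 1.** *Assume (1). For each $\sigma\in(0,1)$ there is $C_\sigma$ such that the following hold for large $n$.*

*(a) Let $x_\alpha$ and $x'_\gamma$ be nonnegative numbers indexed by the edge sets of sizes $k$ and $k+j\le K$. Summing over the extensions with $|\alpha|=k$ and $|D|=j$,*

$$
n^{-j/2}\sum_{(\alpha,D)}x_\alpha x'_{\alpha\cup D}\le C_\sigma(1+\sigma)^{k+j}\Big(\sum_\alpha a^{r(\alpha)}x_\alpha^2\Big)^{1/2}\Big(\sum_\gamma a^{-r(\gamma)}x_\gamma'^2\Big)^{1/2}.
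$$

*(b) For $j\le K$,*
$$n^{-j}\sum_{|\gamma|=j,\ \partial\gamma=\{v\}}a^{r(\gamma)}\le C_\sigma(1+\sigma)^j\,\frac sn .$$

*Proof.* Let $(\alpha,D)$ be an extension and put $Z=V(\alpha)\cup L$. Outside $Z$, all degrees in $D$ are even. Call a node of $D$ a *branch node* if it lies in $Z$ or has degree at least $4$ in $D$. All other nodes of $D$ have degree $2$.

Then $D$ splits into $\ell$ *free cycles* and $m$ *threads*. A free cycle is a component without branch nodes. A thread is a path, possibly closed, whose ends are branch nodes and whose interior nodes are not. Adding one piece raises the cycle rank by at most one, so

$$
r(\alpha\cup D)\le r(\alpha)+\ell+m. \tag{7}
$$

We claim that, for fixed $\alpha$ and $j$,

$$
\sum_{D}n^{-j}(a/\sigma)^\ell(2aK^2)^m\le2e^{a/\sigma^2}(1+\sigma)^j. \tag{8}
$$

There are at most $n^l$ cycles of length $l$, and the free cycles have total length at most $j$. They therefore contribute a factor of at most

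$$
(1+\sigma)^j\exp\Big(\frac a\sigma\sum_{l\ge1}(1+\sigma)^{-l}\Big)=(1+\sigma)^je^{a/\sigma^2}.
$$

To count the threads, order and orient them. Assign to each end either a node of $Z$ or an index in $\{1,\dots,K\}$ that names a branch node outside $Z$. Every index in use occurs at least four times. Choosing the nodes for the indices thus costs at most $n^{1/4}$ per indexed end. Each thread has at most $K$ possible lengths $l$, and at most $n^{l-1}$ choices of interior nodes, against the weight $n^{-l}$. Since $|Z|\le s+2K$, the total weight per thread is at most

$$
2aK^2\cdot\frac Kn\,\big(s+2K+Kn^{1/4}\big)^2\le32aK^5n^{-2\eta}\le\frac12
$$

for large $n$. Summing over $m$ proves (8).

Now fix $\gamma=\alpha\cup D$ instead. The set $D$ is determined by its free cycles and its threads. Each free cycle is a component of $\gamma$. The interior nodes of a thread have degree $2$ in $\gamma$, so a thread is determined by its first directed edge and its length. This leaves at most $2K^2$ candidates for a thread. Hence

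$$
\sum_{(\alpha,D):\ \alpha\cup D=\gamma}\sigma^\ell(2K^2)^{-m}\le e\,(1+\sigma)^{|\gamma|}. \tag{9}
$$

By (7) and Cauchy–Schwarz, the square of the left side of (a) is at most

$$
\Big(\sum_{(\alpha,D)}a^{r(\alpha)}x_\alpha^2\,n^{-j}(a/\sigma)^\ell(2aK^2)^m\Big)\Big(\sum_{(\alpha,D)}a^{-r(\alpha\cup D)}x_{\alpha\cup D}'^2\,\sigma^\ell(2K^2)^{-m}\Big).
$$

Applying (8) and (9) proves (a).

For (b), the component of $v$ in $\gamma$ contains another node of odd degree, which must be labeled. So $\gamma$ contains a path $\alpha$ from $v$ whose only labeled node is its last. Then $r(\alpha)=0$, and $(\alpha,\gamma\setminus\alpha)$ is an extension. There are at most $sn^{i-1}$ such paths of length $i$. By (7) and (8), the left side of (b) is at most $\frac sn\sum_{i=1}^j2e^{a/\sigma^2}(1+\sigma)^{j-i}$, as required. ∎

The second lemma is a standard form of the minimum modulus principle.

**Lemma 2.** *For each $R>1$ there is $C_R\ge1$ with the following property. If a polynomial $p$ satisfies $p(0)\neq0$ and $|p(t)|\le M$ for all complex $|t|\le R$, then*

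$$
\int_0^1\log\frac M{|p(t)|}\,dt\le C_R\log\frac M{|p(0)|}.
$$

*Proof.* By the Poisson–Jensen formula, $\log(M/|p|)$ is the sum of a nonnegative harmonic function on $|t|<R$ and the nonnegative functions

$$
G_w(t)=\log\Big|\frac{R^2-\bar wt}{R(t-w)}\Big|,
$$

one for each zero $w$ with $|w|<R$. It suffices to treat each summand. Let $R'=(1+R)/2$.

The harmonic part and each $G_w$ with $|w|\ge R'$ are nonnegative and harmonic on $|t|<R'$. By Harnack's inequality, on $[0,1]$ they are at most $\frac{R'+1}{R'-1}$ times their values at $0$.

If $|w|<R'$, then $G_w(0)\ge\log(R/R')$, while $\int_0^1G_w\le\int_0^1\log\frac{2R}{|t-w|}\,dt\le1+\log(4R)$. ∎

### D.3 The Proof of Theorem 3

Put $\theta=(1-\delta)\Gamma$. For independent $u,u'\sim\pi$, the hypothesis gives

$$
\mathbb E|(u,u')|^j\le(\theta/n)^j\qquad(0\le j\le K). \tag{10}
$$

Fix $R\in(1,1/b]$ with $R^{10}(1-\delta)\le1-\delta/2$. Then fix $\sigma\in(0,1)$ with $(1+\sigma)^{3C_R/\epsilon}\le R$. In particular, $1+\sigma\le R$. Below, $C$ denotes constants depending only on $b,\delta,\epsilon$. We may assume $f\ne0$.

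***Step 1: a dominant degree.*** Norms $\|\cdot\|$ and inner products $(\cdot,\cdot)$ are taken with the types independent of law $q$ and with $y_L$ independent and uniform. Write the orthogonal expansion $f=\sum_{|\gamma|\le K}f_\gamma$, where $f_\gamma$ belongs to $\mathcal H^{\otimes\gamma}$ for each value of $y_L$. Set

$$
N_j^2=\sum_{|\gamma|=j}a^{-r(\gamma)}\|f_\gamma\|^2,\qquad \rho=R^3\sqrt\theta .
$$

Choose $k\le K$ that maximizes $\rho^kN_k$. Then $N_k>0$, and $N_j\le\rho^{k-j}N_k$ for all $j$. For $|\alpha|=k$, put $g_\alpha=a^{-r(\alpha)}f_\alpha/N_k$, so that

$$
\sum_\alpha a^{r(\alpha)}\|g_\alpha\|^2=1,\qquad\sum_\alpha(g_\alpha,f_\alpha)=N_k. \tag{11}
$$

***Step 2: a test function.*** For an affinity $u$, define $B_u:\mathcal H\to\mathcal H$ by $B_ug=ug-(u,g)$, where $ug$ is the entrywise product. This is multiplication by $u$ followed by projection onto $\mathcal H$. So $B_u$ is self-adjoint, linear in $u$, and of norm at most $b$.

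For $J\subseteq\alpha$, let $B_u^J$ apply $B_u$ in the coordinates of $J$. Let $W_\alpha=\sum_{J\subseteq F(\alpha)}y^JB_u^J$, which applies $I+y_eB_u$ in each coordinate $e\in F(\alpha)$. Define

$$
h_u=\sum_{|\alpha|=k}\frac{(W_\alpha g_\alpha)(T)}{\prod_{e\in\alpha}(1+y_eu(T_e))}.
$$

Under $\mathbb P_u$ and given $y$, the summand for $\alpha$ has mean zero in each coordinate $T_e$ with $e\in\alpha$. The summands are therefore orthogonal.

The conditional second moment of a summand is a tensor product of positive semidefinite forms on $\mathcal H$, evaluated at $g_\alpha$. For $e\notin F(\alpha)$, the form is $\sum_iq_ig_i^2/(1+y_eu_i)\le a\|g\|^2$. For $e\in F(\alpha)$, since $\sum_iq_ig_i=0$, it is

$$
\begin{aligned}
\sum_iq_i\frac{\big(g_i(1+y_eu_i)-y_e(u,g)\big)^2}{1+y_eu_i}
&=\big(g,(I+y_eB_u)g\big)+(u,g)^2\sum_i\frac{q_i}{1+y_eu_i}\\
&\le\big(g,((1+a\zeta)I+y_eB_u)g\big).
\end{aligned}
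$$

Here $\zeta=d/(n-d)=o(1)$, and we used $(u,u)\le(1-q_0)+(1-q_0)^2/q_0=\zeta$.

Take the tensor product of these inequalities, and average over the forest signs given $y_L$. By (11), for large $n$,

$$
\mathbb E_u[h_u^2]\le(1+a\zeta)^k\le R^{2k}.
$$

With $\psi(u)=\mathbb E_u[h_uf]$, Cauchy–Schwarz now gives, for every affinity $u$,

$$
\sqrt{\mathbb E_u[f^2]}\ge R^{-k}|\psi(u)|. \tag{12}
$$

***Step 3: the pairing is a bounded polynomial.*** Condition on $y$, and pair the summand for $\alpha$ with $f_\gamma$. In the coordinates of $\alpha$, the denominator turns the law of $T_e$ into $q$. So the pairing vanishes unless $\gamma\supseteq\alpha$. Each coordinate $e$ of $D=\gamma\setminus\alpha$ is contracted with $y_eu$.

Now average over the unlabeled $y$. Only the sets $J\subseteq F(\alpha)$ with $\partial J=\partial D$ survive. There is at most one such $J$. If it exists, then $(\alpha,D)$ is an extension and $y^{J\cup D}$ depends only on $y_L$. Summing over these pairs,

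$$
\psi(tu)=\sum_{(\alpha,D)}t^{|J|+|D|}\,\psi_{\alpha,D}(u),\qquad
\psi_{\alpha,D}(u)=\big(y^{J\cup D}(B_u^Jg_\alpha)\otimes u^{\otimes D},\ f_{\alpha\cup D}\big).
$$

This is a polynomial in $t$. If $D=\emptyset$ then $J=\emptyset$, so by (11) its value at $t=0$ is $N_k$. On the disc $|t|\le R$ it is bounded by

$$
M(u)=\sum_{(\alpha,D)}R^{|J|+|D|}|\psi_{\alpha,D}(u)|\ \ge N_k .
$$

For a random vector $Y$ with an independent copy $Y'$, and a fixed vector $x$,

$$
\mathbb E|(Y,x)|\le\|x\|\,\big\|\mathbb E[\operatorname{sgn}((Y,x))\,Y]\big\|\le\|x\|\,\big(\mathbb E|(Y,Y')|\big)^{1/2}. \tag{13}
$$

Together with (10), this gives

$$
\int|\psi_{\alpha,D}|\,d\pi\le b^{|J|}(\theta/n)^{|D|/2}\|g_\alpha\|\,\|f_{\alpha\cup D}\|.
$$

Using $Rb\le1$, Lemma 1(a) and the choice of $k$, we obtain

$$
\int M\,d\pi\le\sum_{j=0}^{K-k}(R\sqrt\theta)^jC_\sigma(1+\sigma)^{k+j}N_{k+j}
\le C_\sigma(1+\sigma)^kN_k\sum_{j\ge0}R^{-j}\le C(1+\sigma)^kN_k. \tag{14}
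$$

***Step 4: the numerator.*** Averaging over $y$ in the same way gives

$$
\mathbb E_{tu}[fy_v]=\sum_{\partial\gamma=\{v\}}t^{|\gamma|}\big(y_vy^\gamma u^{\otimes\gamma},f_\gamma\big),
$$

where $y_vy^\gamma$ depends only on $y_L$. Let $S(u)=\sup_{0\le t\le1}|\mathbb E_{tu}[fy_v]|$. By (10), (13), Cauchy–Schwarz and Lemma 1(b),

$$
\int S\,d\pi\le\sum_{j\le K}\theta^{j/2}N_j\Big(C_\sigma R^j\,\frac sn\Big)^{1/2}\le C\sqrt{s/n}\ \rho^kN_k. \tag{15}
$$

***Step 5: conclusion.*** By Markov's inequality, outside a set of $\pi$-measure $2\epsilon/3$, both $M(u)$ and $S(u)$ are at most $3/\epsilon$ times the bounds in (14) and (15). Fix such a $u$.

Apply Lemma 2 to $t\mapsto\psi(tu)$, followed by Markov's inequality. Outside a set of $t$ of measure $\epsilon/3$,

$$
|\psi(tu)|\ge M(u)\Big(\frac{N_k}{M(u)}\Big)^{3C_R/\epsilon}\ge\frac{N_k}{C}(1+\sigma)^{-3kC_R/\epsilon}\ge\frac{N_k}{CR^k}.
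$$

Combining this with (12) and the bound on $S(u)$,

$$
\operatorname{Corr}_{tu}(f)^2\le C\,\frac sn\,(R^{10}\theta)^k\le C\Big(\frac sn\Big)^{1-k/K}(1-\delta/2)^k .
$$

The logarithm of the last expression is affine in $k$, so its maximum is at $k=0$ or $k=K$. This is the stated bound. ∎

### D.4 The Proof of Theorem 4

***Existence.*** Let $\mathcal C$ be the convex hull of the polynomials $\langle\lambda,\cdot\rangle^K$, where $\lambda$ ranges over all affinities. It is a compact convex set in a finite-dimensional space. It contains $0$, and its elements are nonnegative because $K$ is even. So the continuous map

$$
U\mapsto\int\langle\lambda,\cdot\rangle^K\,e^{-sU(\lambda)/n}\,d\pi(\lambda)
$$

sends $\mathcal C$ into itself. A fixed point exists by Brouwer's theorem, and it gives a solution of (4).

***Splitting the prior.*** Put $\phi(u)=(sU_\nu(u)/n)^{1/K}$, so that $\phi(tu)=t\phi(u)$ for $t\ge0$. Since $xe^{-x}\le1/e$, we have $\mathcal E(\nu)\le n/(es)$. On the set $\{\phi<1\}$ we have $\pi\le e\nu$. As the kernel is nonnegative, these facts give

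$$
\theta(\mu,u)\ge\phi(u)^2\,\Gamma,\qquad \mathcal E\big(\pi|_{\{\phi<1\}}\big)\le e\,\Gamma^K. \tag{16}
$$

Let $\delta=\epsilon\Delta/6$ and $c=(1-e^{-\delta})/2$. We consider three ranges of $\phi$.

If $\phi(u)\ge e^\delta$, then (16) and Theorem 2(b) give the first alternative, because $e^{-2\delta}\le1-c$.

The set $\{e^{-2\delta}\le\phi<e^\delta\}$ has probability at most $3\delta/\Delta$. This follows by conditioning on $u^\circ$ in Definition 1.

For the remaining range, let $\pi'$ be the law of $e^{-\delta}u\,\mathbf 1_{\phi(u)<1}$, where $u\sim\pi$. By (16), $\mathcal E(\pi')^{1/K}\le e^{1/K-2\delta}\Gamma\le(1-2c)\Gamma$ for large $n$. Apply Theorem 3 to $\pi'$ with failure probability $(1-e^{-\delta})\epsilon/6$, and let $C$ be the resulting constant. Define the set of affinities

$$
\mathcal B=\big\{u:\ \phi(u)<e^{-2\delta},\ \operatorname{Corr}_u(f)^2>C\max\{s/n,(1-c)^K\}\big\}.
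$$

Let $t$ be uniform on $[e^{-\delta},1]$ and independent of $u\sim\pi$. If $te^{-\delta}u\in\mathcal B$, then $\phi(u)<1$. Theorem 3, conditioned on this range of $t$, therefore gives $\mathbb P(te^{-\delta}u\in\mathcal B)\le\epsilon/6$.

Multiplication by $te^{-\delta}$ shifts the variable $X$ of Definition 1 by at most $2\delta$. So the laws of $u$ and $te^{-\delta}u$ are within $2\delta/\Delta$ in total variation, and $\pi(\mathcal B)\le2\delta/\Delta+\epsilon/6$.

The total exceptional probability is at most $5\delta/\Delta+\epsilon/6=\epsilon$. ∎

### D.5 The Proof of Theorem 5

The minimum in (2) is attained by compactness. Let $\mu$ be a minimizer.

(a) Moving a small amount of mass from $\mu$ to any $u\in\mathcal U$ cannot lower the energy. Hence $U_\mu(u)\ge\mathcal E(\mu)$. It follows that $\theta(\mu,tu)\ge\theta_K(\mathcal U)$ for all $u\in\mathcal U$ and $t\ge1$. Now apply Theorem 2(b).

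(b) Let $\Delta'=\min\{\Delta,\delta/4\}$, and let $\pi$ be the law of $(1+\Delta')u$ for $u\sim\mu$. Then

$$
\mathcal E(\pi)^{1/K}\le(1+\delta/4)^2(1-\delta)\Gamma\le(1-\delta/2)\Gamma .
$$

For $u\sim\pi$ and $t\sim\mathrm{Unif}[0,1]$, the affinity $tu$ lies in $\mathcal U^+$ with probability at least $\Delta'/(1+\Delta')$. Apply Theorem 3 with $\epsilon$ equal to half of this number. For every predictor $f$ of degree $K$, it yields an element of $\mathcal U^+$ at which the squared correlation of $f$ is at most $C\max\{s/n,(1-\delta/4)^K\}=o(1)$. ∎
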